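# Can Epistemic Credal Networks Be Approximated? A No-Signaling Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network is only as reliable as its conditional probability tables. Credal networks address this weakness by replacing each table with a set and reporting worst-case probabilities. Under *strong independence*, these bounds admit a fully polynomial-time approximation scheme (FPTAS) whenever the treewidth and the number of states are bounded. Mauá et al. (2013) left a basic question open: *does the same hold under epistemic irrelevance, the other standard semantics?* We prove that it does not, without any unproved complexity assumption. On polytrees with $N$ nodes, at most two parents per node and a constant number of states, it is EXPTIME-complete to distinguish an upper posterior probability of $1$ from one below $2^{-N^{1-\varepsilon}}$. Without evidence, the same gap is NP-hard. The proofs identify the epistemic extension with a set of no-signaling strategies, and use them to lend memory to a referee that has only constantly many states. Hardness extends to binary networks of bounded treewidth and to narrow, strictly positive credal sets. We also find a sharp boundary: an FPTAS exists with one imprecise node, but not with two.

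## 1. Introduction

Probabilistic models are often used under conditions that differ from those in which they were fitted. One protection is to allow each local mechanism to range over a set of distributions and to compute the worst-case value of each prediction. Credal networks (Cozman, 2000) do this for Bayesian networks.

For example, consider a diagnostic model in which the error rate of each test is known only up to an interval. We may assume that each test has one unknown error rate and that tests err independently. This is *strong independence*. Alternatively, we may assume only that the interval remains valid after we learn any variables that are not downstream of the test. This is *epistemic irrelevance*. It is the weaker assumption, and it also protects against dependence that the modeler has overlooked.

Much is known about computation under the first assumption. Exact inference is NP-hard on polytrees (de Campos & Cozman, 2005), but an FPTAS exists for bounded treewidth and a bounded number of states (Mauá et al., 2012). Under the second, exact inference is polynomial when every node has at most one parent (de Cooman et al., 2010), a case that is NP-hard under strong independence (Mauá et al., 2013). One might therefore expect epistemic networks to be at least as easy to approximate. Mauá et al. (2013) recorded this as an open problem: *is there an FPTAS for epistemic credal networks of bounded treewidth and bounded cardinality?*

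In this paper, we give a negative answer. We view each imprecise node as a player who responds to its parent, and a chain of deterministic nodes as a referee. Epistemic irrelevance allows the players exactly the no-signaling strategies. The main difficulty is that bounded cardinality leaves the referee with constant memory. To overcome it, we group distant players into teams. The parity of a team's answers can be any function of all its inputs, while the referee needs only one bit to read it. A constant number of interleaved teams can then check one another and carry out a computation for the referee.

**Contributions.** Our results are as follows.

1. We prove that approximate posterior inference in epistemic polytrees of bounded cardinality is EXPTIME-complete. This rules out an FPTAS unconditionally.
2. We prove that any constant additive error below $1/2$ is NP-hard to achieve even without evidence.
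3. We extend both results to binary networks and to narrow, strictly positive credal sets, and determine how many imprecise nodes an FPTAS can accommodate.

## 2. Related work

**Complexity of credal inference.** Binary polytrees are tractable under strong independence (Fagiuoli & Zaffalon, 1998). The work closest to ours is Mauá et al. (2013), which proved exact epistemic inference NP-hard on ternary polytrees. That reduction uses queries on which the two semantics agree, so its instances can be approximated by the scheme of Mauá et al. (2012). The inapproximability of MAP on polytrees (Park & Darwiche, 2004) uses an unbounded number of states. **In contrast**, our networks have constantly many states, and their hardness comes from distributions that only the epistemic semantics allows. See De Bock (2017) for a general treatment of that semantics.

**No-signaling correlations.** The two-player example below is due to Popescu & Rohrlich (1994). Sharing the value of an arbitrary function as a parity is also a known construction (Barrett & Pironio, 2005; van Dam, 2013). The reading of no-signaling as conditional independence appears, for example, in Wood & Spekkens (2015).

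**Interactive proofs.** We use the theorem of Kalai et al. (2014) that every language in EXPTIME has a proof system sound against no-signaling provers. Checking a computation cell by cell against such provers, with a growing error, follows Ito et al. (2012). The idea that provers can serve as memory for a finite-state verifier goes back to Feige & Shamir (1992). Our referee is more restricted than these verifiers. It does not choose the questions, each player receives and returns one bit, and the transcript is read once.

## 3. Preliminary

A *credal network* is a directed acyclic graph on $N$ finite-valued variables. For each node $V$ and each state of its parents $\mathrm{Pa}(V)$, it specifies a polytope $Q(V\mid\cdot)$ of distributions, listed by its rational extreme points. A node is *precise* if all its polytopes are single points. Let $\mathrm{Nd}(V)$ denote the nodes other than $V$ and its descendants.

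**Definition 3.1 (Epistemic extension).** The epistemic extension $\mathcal E$ is the set of joint distributions $P$ such that, for every node $V$,
$$P(V\mid \mathrm{Nd}(V)=z)\in Q(V\mid z_{\mathrm{Pa}(V)})\quad\text{whenever }P(\mathrm{Nd}(V)=z)>0. \tag{1}$$

Equivalently, each vector $P(V=\cdot\,,\mathrm{Nd}(V)=z)$ lies in the cone generated by the corresponding local set. Thus $\mathcal E$ is a polytope. It contains the *strong extension*, which is the convex hull of the Bayesian networks obtained by choosing one distribution from each local set.

**Inference.** For evidence $e$ with $P(e)>0$ for all $P\in\mathcal E$, the upper and lower posteriors are
$$\overline P(Y=y\mid e)=\max_{P\in\mathcal E}P(Y=y\mid e),\qquad \underline P(Y=y\mid e)=\min_{P\in\mathcal E}P(Y=y\mid e).$$
For binary $Y$, we have $\underline P(Y=0\mid e)=1-\overline P(Y=1\mid e)$. An FPTAS is a deterministic algorithm that approximates these bounds within a factor $1+\varepsilon$, in time polynomial in the input length and $1/\varepsilon$.

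**Graph classes.** A *polytree* is a directed graph whose skeleton is a tree. Treewidth always refers to the moral graph. A *$\kappa$-polytree* is a credal network on a polytree in which every node has at most two parents and at most $\kappa$ states, and every local set has at most two extreme points. Its treewidth is at most two.

## 4. Hardness of approximation on polytrees

In this section, we answer the question above. We first represent a class of games as polytrees. We then introduce teams and state the two hardness theorems. Proofs are in Appx. A and B.

**Definition 4.1 (Line game).** There are $n$ players. Player $t$ receives an independent bit $X_t$ with a full-support law $\pi_t$, and answers a bit $A_t$. A *referee of width $w$* starts in a fixed state $S_0$ and updates
$$S_t=g_t(S_{t-1},X_t,A_t)\in\{1,\dots,w\}.$$
It accepts or rejects according to $S_n$. A strategy $p(a\mid x)$ is *no-signaling* if, for every $t$, the law of $A_{-t}$ does not depend on $x_t$. The *value* of the game is the largest acceptance probability of such a strategy.

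We associate a network with the game, with edges
$$X_t\to B_t\to S_t\quad(1\le t\le n),\qquad S_{t-1}\to S_t\quad(2\le t\le n).$$
The root $X_t$ has law $\pi_t$. The node $B_t$ takes values in $\{0,1\}^2$, and $Q(B_t\mid x)$ consists of all distributions on $\{(x,0),(x,1)\}$. The node $S_t$ applies $g_t$. We also attach one or two binary *output nodes*, which are deterministic children of $S_n$. The result is a $\max\{4,w\}$-polytree.

**Proposition 4.2 (Irrelevance as no-signaling).** *With $B_t=(X_t,A_t)$, the epistemic extension of this network is exactly the set of laws generated by no-signaling strategies.*

**Example 4.3.** Give two players fair bits, and accept if $A_1\oplus A_2=X_1X_2$. Under strong independence, the optimum is attained when each answer is a function of its own input, and equals $3/4$. Under epistemic irrelevance it is $1$, since the answers can be uniform subject to the required parity.

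To extend this example, partition the players into nonempty *teams*. A team need not be consecutive on the line. Its *question* is the tuple of its members' inputs, and its *answer* is the parity of their answers.

**Lemma 4.4 (Teams).** *(i) Under any no-signaling strategy, the joint law of the answers of any set of teams depends only on their questions. (ii) Given one Boolean function for each team, there is a no-signaling strategy under which every team answers with its function of its question.*

Part (ii) lets a team compute any function, and part (i) lets other teams verify it. Two such teams suffice to check that a long string is periodic. We use this to make the players repeat the same assignment for every clause of a formula.

**Theorem 4.5 (Marginal inference).** *There is an absolute constant $\kappa$ such that, for every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish*
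$$\overline P(Y=1)=1\qquad\text{from}\qquad\overline P(Y=1)\le 2^{-N^{1-\varepsilon}}$$
*in $\kappa$-polytrees with $N$ nodes.*

With a larger constant number of teams, the referee can verify any polynomial-time predicate of the other teams' questions and answers. It catches cheating with only exponentially small probability. A single observed variable magnifies this probability, which gives our main result.

**Theorem 4.6 (Posterior inference).** *There is an absolute constant $\kappa$ such that, for every fixed $\varepsilon\in(0,1)$, it is EXPTIME-complete to distinguish*
$$\overline P(Y=1\mid E=1)=1\qquad\text{from}\qquad\overline P(Y=1\mid E=1)\le 2^{-N^{1-\varepsilon}}$$
*in $\kappa$-polytrees with $N$ nodes and $\underline P(E=1)>0$. This holds even if all numerical parameters belong to $\{0,\tfrac12,1\}$.*

**Corollary 4.7 (No approximation scheme).** *For this $\kappa$, there is $c>0$ such that no deterministic algorithm approximates upper posteriors in $\kappa$-polytrees to additive error $1/3$ in time $O(2^{s^c})$, where $s$ is the input length. The same holds for lower posteriors. In particular, epistemic credal networks of bounded treewidth and cardinality have no FPTAS.*

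**Remark 4.8.** The bound of two parents is tight, because networks with at most one parent per node are tractable (de Cooman et al., 2010). The constant $\kappa$ is large, and we have not tried to optimize it.

## 5. Locating the source of hardness

In this section, we examine three features of the construction: its large state spaces, its extreme local models, and its many imprecise nodes. Proofs are in Appx. C. First, states can be traded for treewidth.

**Proposition 5.1 (Binary variables).** *Thms. 4.5 and 4.6 also hold for networks of binary variables whose treewidth is bounded by an absolute constant.*

Second, neither zero probabilities nor wide credal sets are needed. In particular, the hardness does not depend on a convention for conditioning on null events.

**Proposition 5.2 (Narrow positive credal sets).** *Fix a rational $\theta\in(0,1/2)$. Both hardness results hold, with the gap "at least $1-\theta$ versus at most $\theta$", for $\kappa$-polytrees in which every local set has total variation diameter at most $\theta$ and contains only strictly positive distributions.*

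Finally, we restrict the number of imprecise nodes. The polytree requirement is dropped here, but treewidth and cardinality stay bounded.

**Theorem 5.3 (One versus two imprecise nodes).**

*(i) For any fixed bounds on treewidth and cardinality, epistemic networks with one imprecise node admit an FPTAS.*

*(ii) For some fixed bounds on treewidth and cardinality, deciding whether $\underline P(Y=1)=0$ is EXPTIME-hard with two imprecise nodes. Hence no deterministic polynomial-time algorithm approximates this quantity within any multiplicative factor.*

Intuitively, a single imprecise node may respond to all its ancestors, but there is no second imprecise node with which it must stay consistent. Two imprecise nodes can check each other.

## 6. Conclusion

We have shown that bounded treewidth and bounded cardinality do not make epistemic credal networks approximable. On the same polytrees where strong independence admits an FPTAS, epistemic irrelevance makes approximate posterior inference EXPTIME-complete. Our results do not decide approximability for binary or ternary polytrees, nor the exact complexity of additive approximation without evidence.

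# Appendix

## A. Line games

### A.1 Proof of Prop. 4.2: Irrelevance as no-signaling

The constraints (1) at the non-root nodes hold if and only if, almost surely, the first coordinate of each $B_t$ is $X_t$ and each deterministic node takes its prescribed value. Assume these identities.

The non-descendants of $X_t$ are
$$\{X_s,B_s:s\ne t\}\cup\{S_s:s<t\}.$$
They determine, and are determined by, $(X_{-t},A_{-t})$. The constraint at $X_t$ therefore reads
$$P(x,a_{-t})=\pi_t(x_t)\,P(x_{-t},a_{-t}). \tag{2}$$

Suppose (2) holds for every $t$. Summing over $a_{-t}$ shows that each $X_t$ has law $\pi_t$ and is independent of $X_{-t}$. Thus $X$ has the full-support law $\prod_t\pi_t$. Dividing (2) by this law gives
$$P(a_{-t}\mid x)=P(a_{-t}\mid x_{-t}),$$
which is no-signaling. Conversely, multiplying this identity by $\prod_s\pi_s(x_s)$ gives (2). ∎

### A.2 Proof of Lem. 4.4: Teams

**(i)** Let $T$ be any set of players. Changing an input outside $T$ leaves the law of $A_T$ unchanged. By changing such inputs one at a time, we see that this law depends only on $x_T$. Apply this to a union of teams.

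**(ii)** Given the inputs, draw each team's answers uniformly subject to the prescribed parity, independently across teams. After removing player $t$, the remaining answers of its team are uniform and unconstrained. The laws of the other teams do not involve $x_t$. Hence the law of $A_{-t}$ does not depend on $x_t$. ∎

### A.3 Repetition

**Lemma A.1.** *Place $r$ copies of a game of width $w$ and value $\omega$ one after another, with disjoint players, and accept if all copies accept. The new game has width at most $2w$ and value $\omega^r$.*

*Proof.* One extra bit records whether an earlier copy rejected. Independent optimal strategies achieve $\omega^r$.

For the upper bound, write $(x',a')$ for the inputs and answers of the first $j-1$ copies, and $(x,a)$ for those of copy $j$. By Appx. A.2, the marginals $p(a',a\mid x',x)$ and $p(a'\mid x')$ are well defined. In particular, the inputs of copy $j$ are independent of the earlier inputs and answers.

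Given $(x',a')$ of positive probability, copy $j$ uses the strategy
$$p(a',a\mid x',x)\,/\,p(a'\mid x').$$
Its sum over $a_t$ does not depend on $x_t$, so it is no-signaling. Copy $j$ therefore accepts with conditional probability at most $\omega$. Multiplying over $j$ proves the bound. ∎

## B. Hardness on polytrees

### B.1 Proof of Thm. 4.5: Marginal inference

Let $\varphi$ be a 3-CNF formula with $v$ variables and at least two clauses. Create one block of $v$ positions for each clause, and let $m$ be the total number of positions. A bit string on a block is read as an assignment to the variables.

**Players.** Each position $i$ has three consecutive players.

- A witness player forms a team by itself. It receives a fair bit, which the referee ignores, and answers $W_i$.
- The other two belong to team $0$ and team $1$, respectively. Each receives input $1$ with probability $1/m$.

For $h\in\{0,1\}$, let $M_h\subseteq\{1,\dots,m\}$ be the positions where team $h$ receives a $1$, and let $\alpha_h$ be its answer. Define
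$$D_i=\{i,i+v\}\quad(1\le i\le m-v),\qquad M+1=\{i+1:i\in M\}.$$

**Referee.** It rejects if and only if one of the following occurs.

- **(R1)** Some block of $W$ falsifies its clause.
- **(R2)** $M_1=D_1$ and $\alpha_1=0$.
- **(R3)** $\alpha_0\ne\alpha_1$, and either $M_0=M_1+1$ or $M_1=M_0+1$.
- **(R4)** For some $h$, $\alpha_h=1$ and $\bigoplus_{i\in M_h}W_i=1$.

Recall that transitions may depend on the position. Test (R1) needs two flags, and (R2) needs one. Test (R3) needs two flags and the two team inputs at the previous position. The referee also keeps four running parities and a buffer for the current position. Its width is therefore an absolute constant.

**Completeness.** If $\varphi$ is satisfiable, let every block of $W$ be the same satisfying assignment. Let each team $h$ answer $1$ exactly when $M_h$ is one of the sets $D_i$. This strategy is available by Lem. 4.4(ii).

Tests (R1) and (R2) never reject. Neither does (R3), since being a pair at distance $v$ is invariant under shifts. Neither does (R4), since $W_i=W_{i+v}$. The value is $1$.

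**Soundness.** Suppose $\varphi$ is unsatisfiable. Fix a no-signaling strategy with rejection probability $\rho$. Any specified pair $(M_0,M_1)$ of two-element sets occurs with probability
$$\big(m^{-2}(1-1/m)^{m-2}\big)^2\ge \frac1{8m^4}.$$
Conditional on that pair, rejection has probability at most $\beta=8m^4\rho$.

Let $h(i)=i\bmod 2$, and put
$$b_i=P\big(\alpha_{h(i)}=0\mid M_{h(i)}=D_i\big).$$
By Lem. 4.4(i), this probability is unchanged if we also fix the other team's question. Test (R2) gives $b_1\le\beta$. Giving $D_i$ to team $h(i)$ and $D_{i+1}$ to the other team, test (R3) gives $b_{i+1}\le b_i+\beta$. Hence $b_i\le i\beta$.

The law of $W$ does not depend on $(M_0,M_1)$. Giving $D_i$ to both teams and using (R4), we obtain
$$P(W_i\ne W_{i+v})\le b_i+\beta\le m\beta.$$
If $W_i=W_{i+v}$ for every $i$, all blocks hold the same assignment, and (R1) rejects. Consequently,
$$1\le\rho+m^2\beta\le 9m^6\rho.$$
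The value is at most $1-1/(9m^6)$.

**Amplification.** Apply Lem. A.1 with $r=(90m^7)^{\lceil1/\varepsilon\rceil}$, and let the output $Y$ indicate acceptance. The network has $N=9mr+1$ nodes, so $r\le N\le10mr$. By Prop. 4.2, a satisfiable formula gives $\overline P(Y=1)=1$. An unsatisfiable one gives
$$\overline P(Y=1)\le e^{-r/(9m^6)}\le e^{-N/(90m^7)}\le 2^{-N^{1-\varepsilon}}.\qquad∎$$

### B.2 Proof of Thm. 4.6: Posterior inference

For membership, observe that $\overline P(Y=1\mid E=1)\ge 3/4$ if and only if
$$\max_{P\in\mathcal E}\Big[P(Y=1,E=1)-\tfrac34P(E=1)\Big]\ge0.$$
By the cone form of (1), this is a linear program of exponential size.

For hardness, we use the following published result.

**Theorem B.1 (Kalai et al., 2014).** *Every $L\in\mathrm{EXPTIME}$ has a polynomial-time verifier of the following form. On input $z$ and a uniform seed $\xi$, it sends questions $q_1(\xi),\dots,q_k(\xi)$ to $k=\mathrm{poly}(|z|)$ provers, receives one answer from each, and accepts or rejects.*

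- *If $z\in L$, there are provers, each answering with a fixed function of its own question, that are accepted with probability $1$.*
- *If $z\notin L$, every no-signaling strategy is accepted with probability at most $1/2$.*

*Here a no-signaling strategy assigns an answer distribution to every tuple of questions, such that the law of the answers of any set of provers depends only on their questions.*

Fix one EXPTIME-complete language $L$. All constants below depend only on this choice. By padding, assume that the seed, the questions and the answers are strings of $\ell$ bits. Every player below receives a fair bit.

**Step 1: The main teams.** Create a seed team of $\ell$ players. For each prover $j$ and each $b\le\ell$, create another team $(j,b)$ of $\ell$ players. Let $x$ collect the questions of these *main teams*, and let $\alpha$ collect their answers. The *transcript* $y=y(x,\alpha)$ lists the teams in order, giving each question followed by the answer bit.

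Define a predicate $C(y)$ as follows. Read the seed team's question as $\xi$. If some team $(j,b)$ has a question different from $q_j(\xi)$, set $C(y)=1$. Otherwise, let $C(y)$ be the verifier's decision when prover $j$ answers $(\alpha_{j,1},\dots,\alpha_{j,\ell})$. This predicate has two properties.

- **(P1)** If $z\in L$, there are answer functions for the main teams such that $C(y)=1$ for every $x$.
- **(P2)** If $z\notin L$, then for every no-signaling strategy there is an $x$ with $P(C(y)=0\mid x)\ge1/2$.

For (P1), team $(j,b)$ returns bit $b$ of the honest prover's answer to the question that the team received. The seed team returns $0$.

For (P2), define a strategy for the original provers by giving question $q_j$ to every team $(j,b)$. By Lem. 4.4(i), this strategy is no-signaling and does not depend on the input of any other player. By Thm. B.1, some seed $\xi$ leads to rejection with probability at least $1/2$. Let $x$ consist of this seed and its questions.

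**Step 2: A computation table.** Fix a single-tape Turing machine that computes $C$ from $(y,z)$ in polynomial time. Encode each tape cell, together with the head information, by a fixed number of bits. The standard tableau of its run is then a $T\times T$ Boolean array $\tau(y)$, with $T=\mathrm{poly}(|z|)$, such that:

- Row $1$ contains the bits of $y$, in order, at known columns. Its other entries are known constants.
- For $r>1$, the entry $\tau_{r,c}$ is a known function $F_c$ of the entries $\tau_{r-1,c'}$ with $|c'-c|\le d$ and $1\le c'\le T$. We call these cells the *predecessors* of $(r,c)$. The radius $d\ge1$ is a constant.
- $\tau_{T,1}=C(y)$.

**Step 3: The helper teams.** Add $H=2d+2$ helper teams, and divide the line into $T$ slots. In every slot, each helper has one *row player* and one *column player*. If column $c$ of row $1$ holds a question bit, slot $c$ also contains the main player who receives that bit, and one *copy player* from each helper. Let $n$ be the total number of players.

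Call the inputs *regular* if both of the following hold.

- Every copy player receives the same bit as the main player in its slot.
- In each helper $h$, exactly one row player and exactly one column player receive a $1$. Denote their slots by $r_h$ and $c_h$.

On regular inputs, the question of helper $h$ is thus $(x,r_h,c_h)$. We say that it *holds* the cell $(r_h,c_h)$, and write $\gamma_h$ for its answer.

The referee accepts whenever the inputs are irregular. On regular inputs, it rejects if and only if one of the following occurs.

- **(T1)** A helper holds a cell $(1,c)$ and does not answer $\tau_{1,c}(y)$.
- **(T2)** A helper holds a cell $(r,c)$ with $r>1$, there is a choice of helpers holding all its predecessors, and its answer differs from $F_c$ applied to theirs.
- **(T3)** A helper holds $(T,1)$ and answers $0$.

We check that the width is constant. A slot has at most $3H+1$ players, so it can be buffered. Regularity needs one flag and $2H$ counters capped at two. The referee keeps a running parity for each helper and one for the current main team. Since each answer bit of $y$ follows its question, the referee knows $\tau_{1,c}(y)$ in slot $c$.

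For each helper, it stores $\tau_{1,c_h}(y)$ and whether $r_h=1$, $r_h=T$ and $c_h=1$. It also stores the rule $F_{c_h}$ together with the offsets of its arguments, for which there are constantly many possibilities. For each pair of helpers, it stores their row and column differences whenever these are at most $d$ in absolute value. This requires remembering only the marks in the last $d$ slots. The stored information determines (T1)–(T3).

**Step 4: Completeness.** Let $z\in L$. The main teams use the functions in (P1), so the transcript is a function $y^*(x)$ of their questions. A helper with a well-formed question $(x',r,c)$ answers $\tau_{r,c}(y^*(x'))$, and otherwise answers $0$. Lem. 4.4(ii) realizes all these functions at once. On regular inputs, every helper reports the correct entry of the same accepting table. The referee never rejects.

**Step 5: Soundness.** Let $z\notin L$, and fix a no-signaling strategy with rejection probability $\rho$. Conditional on any complete input, rejection has probability at most $\beta=2^n\rho$.

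Fix the $x$ given by (P2). For a helper $h$ with question $(x,r,c)$, consider the probability that
$$\gamma_h\ne\tau_{r,c}\big(y(x,\alpha)\big).$$
This event involves only helper $h$ and the main teams. By Lem. 4.4(i), its probability does not depend on the other helpers' questions. Let $e_r$ be its maximum over $h$ and $c$.

Test (T1) gives $e_1\le\beta$. For $r>1$, choose regular inputs on which the other $2d+1$ helpers hold all predecessors of $(r,c)$ and no other cells. If they all answer correctly and (T2) does not reject, then helper $h$ answers correctly. Therefore,
$$e_r\le(2d+1)e_{r-1}+\beta,\qquad\text{and so}\qquad e_r\le H^{r-1}\beta.$$
Now give the cell $(T,1)$ to a helper. By (P2) and (T3),
$$\tfrac12\le P(C(y)=0\mid x)\le e_T+\beta\le H^T2^n\rho.$$
Thus $\rho\ge2^{-J}$, where $J=n+1+T\lceil\log_2H\rceil$ is polynomial in $|z|$.

**Step 6: Conditioning.** Append $K$ players whose answers are ignored. Let $Y=1$ if all their inputs are $1$. Let $E=1$ if $Y=1$ or the preceding game rejected. One more bit of memory makes both variables functions of the final state. The network has $N=3(n+K)+2$ nodes, and all its parameters are in $\{0,\frac12,1\}$.

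Put $\eta=2^{-K}$. By no-signaling, the new inputs are independent of the outcome of the preceding game. Prop. 4.2 then shows that every $P\in\mathcal E$ satisfies $P(E=1)\ge\eta$ and
$$P(Y=1\mid E=1)=\frac{\eta}{\eta+(1-\eta)\rho}.$$
If $z\in L$, we can take $\rho=0$, so the upper posterior is $1$. If $z\notin L$, it is at most $\eta\,2^{J}=2^{J-K}$. For fixed $\varepsilon$, a sufficiently large polynomial $K$ satisfies $K-J\ge N^{1-\varepsilon}$. ∎

### B.3 Proof of Cor. 4.7: No approximation scheme

By the time hierarchy theorem, some language in EXPTIME cannot be decided in time $O(2^{2|z|})$. Thm. 4.6, with $\varepsilon=1/2$, reduces it in polynomial time to instances of length $O(|z|^a)$ for a constant $a$. These have $N\ge4$, so their upper posterior is either $1$ or at most $1/4$. An approximation to additive error $1/3$ distinguishes the two cases. An algorithm with $c=1/(2a)$ would therefore give a contradiction. Lower posteriors follow by complementing $Y$. ∎

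## C. Restricted networks

### C.1 Proof of Prop. 5.1: Binary variables

Replace $B_t$ by a binary node $A_t$ with parent $X_t$, whose local sets contain all distributions. Replace $S_t$ by $b=\lceil\log_2w\rceil$ deterministic bits. Give each of them as parents $X_t$, $A_t$ and the bits of $S_{t-1}$. The outputs read the bits of $S_n$.

The non-descendants of $X_t$ still determine, and are determined by, $(X_{-t},A_{-t})$. Hence the proof of Prop. 4.2 applies. The bags consisting of $X_t$, $A_t$ and the bits of $S_{t-1}$ and $S_t$, followed by one bag for $S_n$ and the outputs, form a path decomposition of the moral graph. Its width is at most $2b+1$. The number of nodes grows by a constant factor, which is absorbed by starting from $\varepsilon/2$. ∎

### C.2 Proof of Prop. 5.2: Narrow positive credal sets

Replace $B_t$ by a chain $X_t\to B_t^0\to\dots\to B_t^R$, whose last node feeds $S_t$. Set $B_t^0=(X_t,0)$. Given the parent state $(x,a)$, each later node has the two extreme points
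$$(1-\theta)\,\delta_{(x,a)}+\theta\,\delta_{(x,b)},\qquad b\in\{0,1\}.$$
Then mix every local distribution of every non-root node with the uniform distribution, with weight $\zeta>0$. All local sets are now strictly positive and have diameter at most $\theta$. Let $N'$ be the new number of nodes, and put
$$\Delta=N'\zeta+n(1-\theta)^R.$$
We show that each output law of either network is within total variation distance $\Delta$ of an output law of the other.

Take a distribution in the new extension, and let $A_t$ be the second coordinate of $B_t^R$. The constraints at the roots imply (2), so $(X,A)$ comes from a no-signaling strategy. Each node miscopies the input bit, or departs from its deterministic rule, with probability at most $\zeta$. Except with probability $N'\zeta$, the outputs are therefore those of the original referee on $(X,A)$.

Conversely, draw $(X,A^*)$ from a no-signaling strategy. Generate the remaining nodes using independent local randomness, choosing the extreme point $b=A_t^*$ throughout chain $t$. Given its non-descendants, each non-root node has a mixture of its permitted distributions. The non-descendants of $X_t$ are functions of $(X_{-t},A^*_{-t})$ and the local randomness, so they are independent of $X_t$. Thus (1) holds. Except with probability $\Delta$, no node uses its uniform component and every chain switches to $A_t^*$ at least once. In that case the outputs agree with the original ones.

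Let $\eta$ be the lower bound on the probability of the evidence in the original network, with $\eta=1$ if there is no evidence. The two upper posteriors differ by at most $2\Delta/\eta$. A polynomial $R$ and a rational $\zeta$ of polynomial length give $\Delta\le\theta\eta/4$. Taking the original instance large enough that $2^{-N^{1-\varepsilon}}\le\theta/2$ completes the proof. ∎

### C.3 Proof of Thm. 5.3: One versus two imprecise nodes

**(i)** We combine the message rounding of Mauá et al. (2012) with counting. Let $V$ be the imprecise node and $U$ its set of strict ancestors. Apply the chain rule in a topological order that lists $U$ first and then $V$. It shows that every $P\in\mathcal E$ is the product of the precise tables and a kernel
$$k(\cdot\mid u)\in Q(V\mid u_{\mathrm{Pa}(V)}).$$
Conversely, any such product is a Bayesian network on the graph obtained by adding all edges from $U$ to $V$. This graph has the same descendant relation, so its local Markov property gives (1). Hence
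$$P(Y=y,e)=\sum_u\sum_v k(v\mid u)\,F_u(v,y), \tag{3}$$
where $F_u(v,y)$ sums the product of the precise tables over all joint states consistent with $u$, $v$, $y$ and $e$.

Run variable elimination on the precise tables and the evidence indicators, retaining $V$, $Y$ and $\mathrm{Pa}(V)$. This is a tree of $O(N)$ operations on tables of constant size. When a variable in $U$ is eliminated, branch over its values instead of summing them. Each intermediate result is then a multiset of tables, and a product combines all pairs from two multisets. At the end, branch also over the retained variables in $U$. This yields the multiset of pairs $(u_{\mathrm{Pa}(V)},F_u)$.

After every operation, round each positive entry down to an integer power of $1+\delta$, where $\delta=\Theta(\varepsilon/N)$. Merge equal tables and record their multiplicities in binary. Positive entries lie between $2^{-\mathrm{poly}(s)}$ and $2^{\mathrm{poly}(s)}$, where $s$ is the input length. So only polynomially many distinct tables remain. The operations involve only sums and products of nonnegative numbers, and each intermediate result is used once. Every final entry is therefore correct within a factor $(1+\delta)^{O(N)}$. The same holds for (3), simultaneously for all kernels $k$.

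Group the states $u$ that have the same parent state and the same rounded table. Averaging $k$ within a group preserves both feasibility and the rounded version of (3). The rounded posterior can thus be optimized by a linear-fractional program of polynomial size. With a sufficiently small constant in $\delta$, its optimum is within a factor $1+\varepsilon$ of the true bound.

**(ii)** Fix an EXPTIME-complete language $L$. Given $z$, let $c^*$ be the integer with binary expansion $1z$. A fixed Turing machine can start with a single marker in cell $c^*$, recover $z$, and decide $L$ in exponential time. Its tableau has side $2^\ell$, with $\ell=\mathrm{poly}(|z|)$, over a fixed alphabet. Index the rows and columns from $0$.

Each interior entry is a fixed function of its three predecessors. The entries in row $0$ and in the two extreme columns are determined by which of the equalities $r=0$, $c=0$, $c=1$, $c=c^*$ and $c=2^\ell-1$ hold. The verdict is in cell $(2^\ell-1,1)$.

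For each $h\in\{1,2\}$, create $2\ell$ fair roots encoding a cell $(r_h,c_h)$. Connect them through a deterministic parity chain to a node $V_h$ whose local sets contain all distributions. A state of $V_h$ lists four symbols, claimed for its cell and for the three predecessors.

A third deterministic chain reads all the roots, from the least significant position to the most significant. With constantly many states, it evaluates the equalities above and recognizes the verdict cell. It also determines whether one cell is a predecessor of the other, and which one. The parity chains read their roots in the same order, so the treewidth is constant.

A final deterministic node $Y$ reads $V_1$, $V_2$ and the last state of the third chain. It equals $1$ if and only if one of the following occurs.

- A node holding a boundary cell gives the wrong symbol for that cell.
- A node holding an interior cell lists symbols that violate the transition rule.
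- One node holds a predecessor of the other's interior cell, and their symbols for that predecessor differ.
- A node holding the verdict cell does not report acceptance.

As in Appx. A.1, the constraints (1) say exactly that the roots are independent and fair, that the deterministic nodes follow their rules, and that the law of $V_h$ given all roots depends only on $(r_h,c_h)$. If $z\in L$, truthful answers give $P(Y=1)=0$.

Conversely, suppose some $P\in\mathcal E$ has $P(Y=1)=0$. We show by induction on the row that either node almost surely gives the correct symbol for the cell it holds. This is immediate for boundary cells. For an interior cell, give the other node each predecessor in turn. By induction and the third test, the symbol claimed for that predecessor is almost surely correct. The law of the first node does not depend on which predecessor was chosen, so all three claims are almost surely correct together. The transition test then makes its own symbol correct. Applying this to the verdict cell gives $z\in L$.

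Since $\mathcal E$ is compact, $\underline P(Y=1)=0$ if and only if $z\in L$. Any multiplicative approximation distinguishes zero from a positive number, and $\mathrm P\ne\mathrm{EXPTIME}$. ∎
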